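\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{defi}{Definition}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\dist}{dist}

\title{\bf Constraining Precommitted Agents: The Complexity of Exact Planning in MDPs with Several Discount Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A planner often discounts different consequences of the same decision at different rates. For constrained Markov decision processes of this kind, it has been known since 1995 that some optimal policy becomes stationary after finitely many steps. The number of steps, and the complexity of solving the problem exactly, have remained unknown. We settle the complexity with two results: (i) an explicit bound on the number of steps, which gives an exact algorithm that takes exponential time in general, and polynomial time when the discount factors and the number of constraints are fixed; and (ii) a proof that feasibility is EXPTIME-complete for \emph{every} fixed pair of distinct positive rational discount factors. A fixed set of factors therefore admits a polynomial-time exact algorithm if and only if at most one factor is nonzero, that is, if and only if discounting is exponential or quasi-hyperbolic.
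\end{abstract}

\section{Introduction}

Constrained Markov decision processes (MDPs) \cite{altman} describe an agent who maximizes one expected return while keeping others above given levels. When all returns share one discount factor, the problem is a small linear program. A common factor is often unrealistic, because the returns may belong to different parties or to different time scales \cite{fs99,pitis,bahmani}.

The standard model for this situation \cite{fs94,fs95} has factors $1>\gamma_1>\dots>\gamma_k\ge0$ and reward vectors $r_i(s,a)\in\bQ^d$. An agent who commits to a policy $\nu$ at time $0$ receives the vector of $d$ returns
\begin{equation}\label{eq:J}
J(\nu)=\bE^\nu\Big[\sum_{t=0}^\infty\sum_{i=1}^k\gamma_i^t\,r_i(s_t,a_t)\Big].
\end{equation}
The shape of optimal policies depends on the factors.
\begin{itemize}
\item \textbf{Exponential discounting} has one factor, and stationary policies suffice.
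\item \textbf{Quasi-hyperbolic (QH) discounting} \cite{laibson} has the factors $\gamma$ and $0$. Eshwar \cite{eshwar} writes the QH action value as a linear combination of the immediate reward and an exponential action value. The unconstrained optimum then consists of one special step followed by the exponentially optimal stationary policy.
\item \textbf{Several positive factors} call for a longer non-stationary \emph{head} before the stationary \emph{tail} begins \cite{fs94}.
\end{itemize}

We study the third case under constraints. Feinberg and Shwartz \cite{fs95} proved that an optimal policy with a finite head exists, and gave an approximation algorithm. They later gave an exact algorithm for one exponentially discounted objective with one exponentially discounted constraint \cite{fs99}. Chatterjee, Forejt and Wojtczak \cite{cfw} proved that feasibility is decidable when each return has its own factor. Most recently, Bahmani et al.\ \cite{bahmani} solved the \emph{unconstrained} problem in polynomial time, assuming that the factors are not too close together. To our knowledge, the general constrained problem has had no bound on the head and no complexity classification, even for two fixed factors.

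Our starting point is the head--tail decomposition of \cite{eshwar}, in the lexicographic form that goes back to \cite{fs94}. We apply it to the Lagrangian $\lambda\cdot J$. The difficulty is that the length of the head is an unbounded function of the multiplier $\lambda$. We show that $\lambda$ can be rounded so that the head is at most exponentially long. Conversely, a short list of constraints can force an exponentially long head, and backward induction on that head can carry out any exponential-time computation.

A related line of work concerns finite horizons written in binary. Balaji et al.\ \cite{balaji} proved that choosing an optimal first action is EXPTIME-complete there. That problem compares two optimal values with each other. A constraint can only compare a value with a constant, so we need a different simulation, although we reuse their translation of programs into MDPs.

\medskip
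\noindent\textbf{Contributions:} Let $L$ be the input length, and let $H$ be the spacing parameter in \eqref{eq:H}, which is constant when the factors are fixed.
\begin{enumerate}
\item Every feasible instance has an optimal policy whose head has length $(LH)^{O(d^3)}$. Length $2^{\Omega(d)}$ can be necessary.
\item Feasibility can be decided in time $(LH)^{O(d^2)}$. The optimal value and an optimal policy can be computed exactly in time $(LH)^{\mathrm{poly}(d)}$.
\item For a fixed set of factors, feasibility is in P in the exponential and QH cases, and is EXPTIME-complete in all other cases. This also holds in the model of \cite{cfw}.
\item If two factors are part of the input, recognizing an optimal first action is EXPTIME-complete even without constraints. The spacing assumption of \cite{bahmani} therefore cannot be dropped for policy synthesis.
\end{enumerate}

\noindent\textbf{Organization:} Section~\ref{sec:setup} fixes the model and quantifies the head--tail decomposition. Section~\ref{sec:feas} proves that nearly feasible instances are feasible. Section~\ref{sec:opt} bounds the head of an optimal policy and gives the algorithm. Section~\ref{sec:hard} contains the lower bounds, and Section~\ref{sec:example} works through an example.

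\section{Setup and Preliminaries}\label{sec:setup}

\subsection{Setup}

An instance has a finite state set $\cS$, finite action sets $\cA(s)$, a kernel $\cP$, an initial state $s_0$, the factors and rewards in \eqref{eq:J}, and thresholds $c\in\bQ^d$. All numbers are rational and written in binary. Policies may be randomized and history dependent. The \emph{feasibility problem} asks whether $J(\nu)\ge c$ for some $\nu$. The \emph{control problem} is to maximize $J_1(\nu)$ subject to $J_l(\nu)\ge c_l$ for $l\ge2$.

A zero factor acts only at time $0$. To remove it, start in a fresh copy of $s_0$, and there add its reward to that of a positive factor (introducing a dummy factor if necessary). This is the one-step structure of \cite{eshwar}. We therefore assume $\gamma_k>0$. Put $\gamma_0=1$ and
\begin{equation}\label{eq:H}
H=\max_{0\le i<k}\Big\lceil\frac{1}{1-\gamma_{i+1}/\gamma_i}\Big\rceil,\qquad \kappa=LH .
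\end{equation}
Then $(\gamma_{i+1}/\gamma_i)^t\le2^{-t/H}$ and $H\le2^{O(L)}$. Norms and distances are taken in $\ell_\infty$. Let $R=1+\lceil\sum_i\max_{s,a}\|r_i(s,a)\|/(1-\gamma_i)\rceil$. On every trajectory, the rewards from time $n$ onward contribute at most $R\,2^{-n/H}$.

We write $X\lesssim Y$ if $X\le\kappa^{O(1)}Y$ with an absolute constant in the exponent. A rational number, vector, affine function or inequality has \emph{size} $B\ge1$ if it can be written with integer numerators and a common denominator, all of absolute value at most $2^B$. A polyhedron has size $B$ if it is defined by finitely many such inequalities. Thus size is always an upper bound. In dimension $O(d)$ we use two standard facts, which follow from Cramer's rule and Hoffman's bound \cite[Ch.~10]{schrijver}.
\begin{itemize}
\item[(P1)] If a linear program has size $B$ and a finite optimum, then its value and some optimal solution have size $\lesssim B$. The same bound holds for the vertices of a polytope of size $B$, and for the affine hull of points of size $B$.
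\item[(P2)] There is $B'\lesssim B$ with the following property. If a point violates each inequality of a system of size $B$ by at most $\varepsilon<2^{-B'}$, then the system has an exact solution within distance $2^{B'}\varepsilon$ of that point.
\end{itemize}
Both bounds are linear in $B$ and independent of the number of inequalities. This matters because we apply them repeatedly.

Finally, the marginals $p_t(s,a)=\Pr^\nu(s_t=s,a_t=a)$ of policies are exactly the nonnegative solutions of
\begin{equation}\label{eq:flow}
\sum_a p_0(s,a)=\mathbf 1\{s=s_0\},\qquad
\sum_a p_{t+1}(s',a)=\sum_{s,a}p_t(s,a)\cP(s'|s,a),
\end{equation}
and every solution is realized by a Markov policy \cite[Sec.~5.5]{puterman}.

\subsection{$N$-Step Non-Stationary Representation}

\begin{defi}
A Markov policy is \emph{$N$-step non-stationary} if it follows a deterministic stationary policy from time $N$ onward. A \emph{funnel} $F$ with head $N\ge1$ is a family of nonempty sets $\cA_t(s)\subseteq\cA(s)$ that equal a fixed set $\cA_\infty(s)$ for $t\ge N$. A \emph{tail} of $F$ is a map $\pi$ with $\pi(s)\in\cA_\infty(s)$ for all $s$.
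\end{defi}

The use of funnels to describe faces of the set of returns comes from \cite{fs95}. Let $K(F)$ be the set of returns of policies that use only actions of $F$, and let $K$ be the set of all returns. By \eqref{eq:flow}, these sets are compact and convex. Put $h_F(\lambda)=\max_{z\in K(F)}\lambda\cdot z$.

For $T\ge N$ and a tail $\pi$, let $K_T^\pi(F)\subseteq K(F)$ consist of the returns of those policies that also follow $\pi$ from time $T$. This is a polytope. Its vertices come from deterministic policies and have size $\lesssim T$. Every point of $K(F)$ is within $2R\,2^{-T/H}$ of it.

For a deterministic stationary $\pi$, let $V_i^\pi(s)\in\bQ^d$ be its exponentially discounted value for $r_i$ and $\gamma_i$. Define the advantage vectors
\[
g_i^\pi(s,a)=r_i(s,a)+\gamma_i\sum_{s'}\cP(s'|s,a)V_i^\pi(s')-V_i^\pi(s).
\]
Let $\cG$ be the finite set of all these vectors. Each has size $\lesssim1$. Call $\lambda\in[-1,1]^d$ \emph{$B$-separated} if every $g\in\cG$ satisfies $\lambda\cdot g=0$ or $|\lambda\cdot g|\ge2^{-B}$. A rational $\lambda\in[-1,1]^d$ of size $B$ is $B'$-separated for some $B'\lesssim B$.

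Given $F$ and $\lambda$, let $U_t(s)$ be the largest contribution to $\lambda\cdot J$ that can be earned within $F$ from state $s$ at time $t$. For $a\in\cA_t(s)$, the Bellman gap is
\[
\Delta_t(s,a)=U_t(s)-\sum_i\gamma_i^t\,\lambda\cdot r_i(s,a)-\sum_{s'}\cP(s'|s,a)U_{t+1}(s')\ \ge0 .
\]
For every policy $\nu$ in $F$, telescoping gives
\begin{equation}\label{eq:gap}
h_F(\lambda)-\lambda\cdot J(\nu)=\sum_{t,s,a}p_t(s,a)\,\Delta_t(s,a).
\end{equation}
The next lemma is the known unconstrained decomposition \cite{fs94,bahmani}, with the uniformity that we need.

\begin{lemma}\label{lem:tail}
Let $F$ have head $N$, and let $\lambda$ be $B$-separated with $B\ge N$. There are an integer $T$ with $B\le T\lesssim B$, independent of $\lambda$, and a tail $\pi$, depending only on $F$ and the signs of $\lambda\cdot g$ for $g\in\cG$, such that:
\begin{itemize}
\item[(a)] $h_F(\lambda)=\max\{\lambda\cdot z:z\in K_T^\pi(F)\}$;
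\item[(b)] the actions with zero gap form a funnel $F_\lambda$ with head $T$, and $K(F_\lambda)$ is the set of maximizers of $\lambda$ on $K(F)$;
\item[(c)] every positive gap at a time $t\ge T$ is at least $2^{-B-1}\gamma_k^t$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\cA^0=\cA_\infty$. For $i=1,\dots,k$, let $\cA^i(s)$ be the optimal actions of the $\gamma_i$-discounted MDP with reward $\lambda\cdot r_i$ and actions $\cA^{i-1}$. Choose $\pi(s)\in\cA^k(s)$. Then $\pi$ is optimal in all $k$ problems. Hence, for $a\in\cA_\infty(s)$, the first nonzero entry of $(\lambda\cdot g_i^\pi(s,a))_{i\le k}$, if there is one, is negative. We use only this property of $\pi$, and it depends only on signs.

Suppose the first nonzero entry has index $i$, and put $\Gamma_0=1+k\max_{g\in\cG}\|g\|_1$. For $t\ge T:=\lceil H(B+1+\log_2\Gamma_0)\rceil$,
\[
\sum_l\gamma_l^t\,\lambda\cdot g_l^\pi(s,a)\le\gamma_i^t\big(-2^{-B}+\Gamma_02^{-t/H}\big)\le-2^{-B-1}\gamma_k^t .
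\]
The left side is the advantage of playing $a$ at time $t$ and $\pi$ afterwards. So the functions $\sum_l\gamma_l^t\,\lambda\cdot V_l^\pi$ satisfy the Bellman equations for $t\ge T$. They tend to $0$, and therefore equal $U_t$. This proves (a) and (c). For $t\ge T$, a gap vanishes exactly when all $k$ entries vanish, which does not depend on $t$. Together with \eqref{eq:gap}, this proves (b).
\end{proof}

\section{Feasibility}\label{sec:feas}

In this section we show that an instance is either feasible or infeasible by an explicit margin. We follow the pattern of facial reduction with H\"older error bounds from conic optimization \cite{bw,sturm}. The additional ingredient is Lemma~\ref{lem:round}, which keeps every face rational and of controlled size.

\subsection{Error Bound and Rounding of Multipliers}

\begin{lemma}\label{lem:error}
There is $c_1\lesssim1$ with the following property. Let $F$ have head $B$, let $\lambda\in[-1,1]^d$ have size $B$, and let $E\ge B$. If $z\in K(F)$ and $h_F(\lambda)-\lambda\cdot z\le2^{-c_1E}$, then $\dist(z,K(F_\lambda))\le2^{-E}$.
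\end{lemma}

\begin{proof}
Lemma~\ref{lem:tail} applies with $T\lesssim B$. The gaps before time $T$ are rationals of size $\lesssim B$, and the later gaps obey Lemma~\ref{lem:tail}(c). So there is $c_0\lesssim1$ such that every positive gap at time $t$ is at least $2^{-c_0(B+t)}$.

Write $z=J(\nu)$ with $\nu$ in $F$, and let $n=\lceil H(E+\log_2 4R)\rceil$. By \eqref{eq:gap}, the probability that $\nu$ leaves $F_\lambda$ before time $n$ is at most $2^{-c_1E+c_0(B+n)}$. Since $B+n\lesssim E$, this is at most $2^{-E}/(4R)$ for a suitable $c_1\lesssim1$.

Let $\nu'$ copy $\nu$ until time $n$ or until $\nu$ is about to leave $F_\lambda$, whichever comes first, and then continue within $F_\lambda$. Then
\[
\|J(\nu)-J(\nu')\|\le2R\cdot\frac{2^{-E}}{4R}+2R\,2^{-n/H}\le2^{-E}.\qedhere
\]
\end{proof}

A real multiplier need not be $B$-separated for any useful $B$. However, the numbers $|\lambda\cdot g|$ occupy only about $d$ different scales. We find a wide gap between scales and round everything below it to zero.

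\begin{lemma}\label{lem:round}
Let $F$ have head $N$. Let $\Lambda\subseteq[-1,1]^d$ be a nonempty polytope of size $N$, let $\psi$ be a maximum of finitely many affine functions of size $N$, and put $\Psi=h_F+\psi$. For every integer $C\ge1$ there are $\lambda'\in\Lambda$ and an integer $B$ with $N\le B\le\kappa^{O(d)}C^dN$ such that $\lambda'$ and $\Psi(\lambda')$ have size $B$, and
\[
\Psi(\lambda')\le\min_\Lambda\Psi+2^{-CB}.
\]
\end{lemma}

\begin{proof}
Let $\lambda^*$ minimize $\Psi$ on $\Lambda$. Take a sufficiently large integer $c_2\lesssim1$, and set
\[
B_0=N,\qquad B_{i+1}=3c_2C B_i,\qquad
X_i=\operatorname{span}\{g\in\cG:|\lambda^*\cdot g|<2^{-B_i}\}.
\]
The subspaces $X_i\subseteq\bR^d$ decrease, so $X_i=X_{i+1}$ for some $i\le d$. Fix this $i$.

Consider the system that requires $\lambda\in\Lambda$, and $\lambda\cdot g=0$ for every $g\in\cG$ with $|\lambda^*\cdot g|<2^{-B_{i+1}}$. It has size $\lesssim N$, and $\lambda^*$ violates it by less than $2^{-B_{i+1}}$. By (P2), it has a solution $\lambda''$ with
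\begin{equation}\label{eq:move}
\|\lambda''-\lambda^*\|\le2^{-B_{i+1}+c_2N}.
\end{equation}
This solution is orthogonal to $X_{i+1}=X_i$. Every $g\in\cG\setminus X_i$ has $|\lambda^*\cdot g|\ge2^{-B_i}$, and hence $|\lambda''\cdot g|\ge2^{-B_i-1}$.

Let $\Lambda'$ be the set of $\lambda\in\Lambda$ such that
\[
\lambda\cdot g=0\quad(g\in\cG\cap X_i),\qquad
\operatorname{sign}(\lambda''\cdot g)\,\lambda\cdot g\ge2^{-B_i-1}\quad(g\in\cG\setminus X_i).
\]
This polytope contains $\lambda''$ and has size $\lesssim B_i$. Its points are all $(B_i+1)$-separated and have the same signs on $\cG$. By Lemma~\ref{lem:tail}(a), $h_F$ agrees on $\Lambda'$ with a maximum of finitely many linear functions of size $\lesssim B_i$. Minimizing $\Psi$ on $\Lambda'$ is therefore a linear program in $d+1$ variables. By (P1), it has a minimizer $\lambda'$ such that $\lambda'$ and $\Psi(\lambda')$ have size $B:=c_2B_i$.

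The function $\Psi$ is $2^{c_2N}$-Lipschitz. By \eqref{eq:move},
\[
\Psi(\lambda')\le\Psi(\lambda'')\le\Psi(\lambda^*)+2^{-B_{i+1}+2c_2N}\le\Psi(\lambda^*)+2^{-CB}.\qedhere
\]
\end{proof}

\subsection{Nearly Feasible Instances Are Feasible}

We represent the constraints by a box $Q\subseteq[-R,R]^d$. If that box is empty, the instance is infeasible.

\begin{theorem}[Feasibility Gap]\label{th:gap}
There is an integer $G=\kappa^{O(d^2)}$ with the following property. Let $Q$ be a box of size $N$ with $\dist(Q,K)\le2^{-GN}$. Then $Q$ meets $K$. More precisely, there is a funnel $F^*$ with head $GN$ such that, writing $K^*=K(F^*)$, $Q^*=Q\cap\aff K^*$, and $D^*$ for the direction space of $\aff K^*$:
\begin{itemize}
\item[(a)] $\aff K^*$ has size $GN$, and $Q^*$ is nonempty;
\item[(b)] every policy with return in $Q$ almost surely uses only actions of $F^*$;
\item[(c)] $h_{F^*}(\lambda)-\min_{q\in Q^*}\lambda\cdot q\ge2^{-GN}\|\lambda\|$ for all $\lambda\in D^*$;
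\item[(d)] $Q$ meets every compact convex $K'\subseteq K^*$ that comes within $2^{-GN}/d$ of all points of $K^*$. In particular, for $T=\lceil H(GN+\log_2 2dR)\rceil$, it meets $K_T^\pi(F^*)$ for every tail $\pi$ of $F^*$.
\end{itemize}
\end{theorem}

\begin{proof}
Take a sufficiently large integer $b=\kappa^{O(d)}$. Set $G=b^{2d+2}$, $N_i=b^iN$ and $E_i=b^{2d+2-i}N$. Then $E_i\ge b^2N_i$ for $i\le d$. We construct funnels $F_i$ with head $N_i$ that satisfy (b), and whose sets $K_i=K(F_i)$ satisfy
\[
\dim K_i\le d-i,\qquad\dist(Q,K_i)\le2^{-E_i}.
\]
The funnel $F_0$ allows all actions. Suppose $F_i$ has been constructed.

\emph{The affine hull.} We claim that $\aff K_i$ has size $\kappa^{O(d)}N_i$. Start with a point of $K_i$ of size $\lesssim N_i$. Suppose that the points chosen so far have size $B\ge N_i$ and do not span $\aff K_i$. Then some $\lambda\in[-1,1]^d$ of size $\lesssim B$ is constant on them but not on $K_i$. Lemma~\ref{lem:tail}(a), applied to $\lambda$ or $-\lambda$, gives a point of $K_i$ of size $\lesssim B$ outside their affine hull. This can happen at most $d$ times, which proves the claim.

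Choose $z\in K_i$ within $2^{-E_i}$ of $Q$. By (P2), the polytope $Q_i=Q\cap\aff K_i$ contains a point $q$ with $\|q-z\|\le2^{-E_i/2}$. Let $D_i$ be the direction space of $\aff K_i$, and put
\[
\Psi(\lambda)=h_{F_i}(\lambda)-\min_{q'\in Q_i}\lambda\cdot q'.
\]
If $\Psi(\lambda)\ge2^{-E_i}\|\lambda\|$ on $D_i$, we stop with $F^*=F_i$, and (a)--(c) hold. This always happens when $\dim K_i=0$, so we stop by stage $d$.

\emph{A rational supporting hyperplane.} Otherwise, $\Psi(\lambda)<2^{-E_i}$ for some $\lambda\in D_i$ of norm $1$. Let $\Lambda$ be the intersection of $D_i$ with a facet of $[-1,1]^d$ that contains $\lambda$. Lemma~\ref{lem:round} with $C=2$ gives $\lambda'\in\Lambda$ and $N_i\le B\le\kappa^{O(d)}N_i$ such that $\lambda'$ and $\Psi(\lambda')$ have size $B$, and
\[
-d\,2^{-E_i/2}\le\lambda'\cdot(z-q)\le\Psi(\lambda')<2^{-E_i}+2^{-2B}.
\]
By the choice of $b$, this gives $|\Psi(\lambda')|<2^{-B}$. A rational of size $B$ that is this small is zero. Hence $\Psi(\lambda')=0$.

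\emph{Passing to the face.} Let $F_{i+1}=(F_i)_{\lambda'}$. Its head is $\lesssim B$, and so at most $N_{i+1}$. Since $\lambda'$ is a nonzero element of $D_i$, it is not constant on $K_i$, and the dimension drops.

A return in $Q$ lies in $K_i\cap Q_i$, so it maximizes $\lambda'$ on $K_i$. By \eqref{eq:gap}, property (b) passes to $F_{i+1}$. Moreover,
\[
h_{F_i}(\lambda')-\lambda'\cdot z\le\lambda'\cdot(q-z)\le d\,2^{-E_i/2}.
\]
Since $E_i=bE_{i+1}$ and $E_{i+1}\ge B$, Lemma~\ref{lem:error} gives $\dist(z,K_{i+1})\le2^{-E_{i+1}-1}$. Hence $\dist(Q,K_{i+1})\le2^{-E_{i+1}}$, which completes the construction.

It remains to prove (d). If $K'$ missed $Q^*$, some $\lambda\in D^*$ would strictly separate them, since both lie in $\aff K^*$. Then
\[
h_{F^*}(\lambda)\le\max_{z\in K'}\lambda\cdot z+2^{-GN}\|\lambda\|<\min_{q\in Q^*}\lambda\cdot q+2^{-GN}\|\lambda\|,
\]
contradicting (c). The last assertion follows from $2R\,2^{-T/H}\le2^{-GN}/d$.
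\end{proof}

\section{Optimal Control}\label{sec:opt}

In this section we bound the head of an optimal policy and then compute such a policy.

\subsection{Structure of the Optimal Policy}

Theorem~\ref{th:gap} needs rational thresholds of known size, and we do not yet have such a description of the optimal value. Duality and Lemma~\ref{lem:round} supply a rational upper bound that is close enough to be attained.

\begin{theorem}\label{th:head}
If the control problem is feasible, its value $v^*$ is rational of size $\kappa^{O(d^3)}$. It is attained by a $T$-step non-stationary policy with $T\le\kappa^{O(d^3)}$.
\end{theorem}

\begin{proof}
Let $Q=\{z\in[-R,R]^d:z_l\ge c_l\text{ for }l\ge2\}$, which has size $N\lesssim1$, and apply Theorem~\ref{th:gap}. By (b), $v^*$ is the maximum of $z_1$ on $K^*\cap Q^*$. Apply the minimax theorem to $q_1+\lambda\cdot(z-q)$, with $(z,q)$ in the compact convex set $K^*\times Q^*$. Since $z-q\in D^*$, we obtain
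\[
v^*=\inf_{\lambda\in D^*}\Theta(\lambda),\qquad
\Theta(\lambda)=h_{F^*}(\lambda)+\max_{q\in Q^*}(q_1-\lambda\cdot q).
\]
We have $\Theta(0)\le R$, and (c) gives $\Theta(\lambda)\ge2^{-GN}\|\lambda\|-R$. So the infimum is attained at a point of norm at most $Y=2R\,2^{GN}$.

Apply Lemma~\ref{lem:round} to
\[
\Psi(\lambda)=\Theta(Y\lambda)/Y=h_{F^*}(\lambda)+\max_{q\in Q^*}(q_1/Y-\lambda\cdot q)
\]
on $D^*\cap[-1,1]^d$. Use $C=2G+1$ and a size parameter $N'$ with $\log_2Y\le N'\lesssim GN$. We obtain $B\le\kappa^{O(d^3)}$ and a rational $v'=Y\Psi(\lambda')$ of size $2B$ with
\[
v^*\le v'\le v^*+2^{-2GB}.
\]
The box $Q'=Q\cap\{z_1\ge v'\}$ has size $2B$ and lies within $2^{-2GB}$ of $K$. By Theorem~\ref{th:gap}(d), it contains the return of a $T$-step non-stationary policy with $T\lesssim GB$. That policy is feasible and has value at least $v'$. Hence it is optimal, and $v'=v^*$.
\end{proof}

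\subsection{Exact Solution via Linear Programming}

For a box $Q$ of size $N$, let $n=\lceil H(GN+\log_2 2R)\rceil$. The procedure $\textsc{Test}(Q)$ solves a linear program in the variables $p_0,\dots,p_{n-1}$ of \eqref{eq:flow}. It accepts if the return from the first $n$ steps can be brought within $2^{-GN-1}$ of $Q$.

\begin{algorithm}[ht]
\caption{Exact Constrained Planning with Several Discount Factors}\label{alg:main}
\begin{algorithmic}[1]
\STATE If $\textsc{Test}(Q)$ rejects, report that the instance is infeasible.
\STATE Find $v^*$ by bisection with \textsc{Test}, followed by continued-fraction rounding.
\STATE Let $Q'=Q\cap\{z_1\ge v^*\}$, and take $T$ from Theorem~\ref{th:gap}(d) for $Q'$.
\STATE Find the set $\mathcal U$ of pairs $(s,a)$ that some optimal policy uses with positive probability at a time $\ge T$.
\STATE Choose $\pi(s)$ with $(s,\pi(s))\in\mathcal U$ where possible, and arbitrarily elsewhere.
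\STATE Solve \eqref{eq:flow} for a head of length $T$ that, followed by $\pi$, has its return in $Q'$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:alg}
Feasibility can be decided in time $\kappa^{O(d^2)}$. Algorithm~\ref{alg:main} computes $v^*$ and an optimal policy in time $\kappa^{\mathrm{poly}(d)}$. These times are at most exponential in a polynomial of $L$. They are polynomial in $L$ if $d$ is fixed and $H\le\mathrm{poly}(L)$.
\end{theorem}

\begin{proof}
Truncation at time $n$ changes a return by at most $2^{-GN-1}$. So \textsc{Test} accepts if $Q$ meets $K$. Conversely, if it accepts, then $\dist(Q,K)\le2^{-GN}$, and $Q$ meets $K$ by Theorem~\ref{th:gap}. It runs in time polynomial in $\kappa GN$, which proves the first claim. By Theorem~\ref{th:head}, Step 2 recovers $v^*$ exactly in time $\kappa^{O(d^3)}$.

For Step 4, let the state also record $\min(t,T)$. For each $(s,a)$, use Steps 1--2 to maximize the $\gamma_1$-discounted number of uses of $(s,a)$ at times $\ge T$, subject to $J\in Q'$. The pair belongs to $\mathcal U$ exactly when this value is positive. These instances have length $\kappa^{O(d^3)}$, have $d+1$ returns, and have the same $H$.

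It remains to show that Step 6 succeeds. Let $F^*$ be the funnel of Theorem~\ref{th:gap} for $Q'$. Suppose a policy $\nu$ in $F^*$ visits $s$ with positive probability at a time $\ge T$. For small $\varepsilon>0$, part (d) shows that $Q'$ meets $(1-\varepsilon)K^*+\varepsilon J(\nu)$. So some optimal policy also visits $s$ at that time, and $(s,\pi(s))\in\mathcal U$. By (b), $\pi(s)$ is a tail action of $F^*$.

Thus $\pi$ agrees with some tail of $F^*$ on every state that $F^*$ can reach at a time $\ge T$. Part (d) now provides the required head.
\end{proof}

\section{Hardness}\label{sec:hard}

In this section we show that exponential time is unavoidable. We first encode a computation in the sign of a finite-horizon value, and then use constraints to enforce the horizon.

\subsection{Computing with the Sign of a Value}

For an MDP without rewards, let $(\Phi v)(s)=\max_a\sum_{s'}\cP(s'|s,a)v(s')$. Then $(\Phi^nv)(s)$ is the largest possible value of $\bE[v(s_n)]$ when starting from $s$.

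\begin{lemma}\label{lem:sign}
Fix an integer $j\ge2$ and a language in \textup{EXPTIME}. From an input word one can compute in polynomial time an MDP without rewards, a rational $v$ with $\|v\|\le1$, a state $s^*$, an absorbing state $o$ with $v(o)=0$, and an integer $M$ in unary, such that $(\Phi^{j^M}v)(s^*)$ is positive if the word is in the language, and negative otherwise.
\end{lemma}

The operator $\Phi$ is monotone and convex, whereas a binary digit of a number $x$ is not a convex function of $x$. We overcome this by also storing $x^2$. The identity \eqref{eq:double} below is related to Yarotsky's expansion of the square in sawtooth functions \cite{yarotsky}.

\begin{proof}
\emph{Step 1: a machine with one queue.} Take a one-tape Turing machine that decides the language in exponential time, and let its halting configurations repeat forever. Write each configuration as a row of $w$ cells of $\ell=O(1)$ bits. Here $w$ is exponential, and large enough that the head stays at least two cells from both ends. Concatenate the rows into a stream of cells. For $i>w$, cell $i$ is a fixed function of cells $i-w-1$, $i-w$ and $i-w+1$.

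A controller can produce this stream using a queue of $W=\ell(w-2)$ bits, initially zero. In each round it removes one bit and appends the next bit of the stream. Cells $0,\dots,w$ are computed from the input and a saturating counter. For every later cell, the three cells needed are among the last $4\ell$ bits removed. The controller sets a permanent flag when it writes an accepting state. It has polynomially many bits, updated by a Boolean circuit of polynomial size.

\emph{Step 2: a monotone convex implementation.} A \emph{convex circuit} has gates for maximum, sum, multiplication by a nonnegative rational, and rational constants. We simulate the machine by iterating one such circuit on real registers.

Every control bit $e$ is stored together with $1-e$. Negation swaps the two registers, OR is $\max(e,e')$, and AND is $\max(e+e'-1,0)$. By De Morgan's laws, every Boolean circuit is simulated exactly.

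The queue is an integer $0\le X<2^W$, stored as $x=\eta X$ with $\eta=2^{-W}$. We keep the vector $\zeta=(\eta,\eta^2,x,\eta x,x^2)$ and also $-\zeta$. An affine substitution in $(\eta,x)$ acts affinely on $\zeta$, so a convex circuit can update both copies.

Let $\varphi(y)=-\dist(y,\mathbb Z)^2$. For every real $y$,
\begin{equation}\label{eq:double}
\varphi(2y)=4\max\{\varphi(y),\varphi(y+\tfrac12)\},\qquad
\varphi(2y+\tfrac12)=2\varphi(y)+2\varphi(y+\tfrac12)+\tfrac14 .
\end{equation}
To check this, let $\delta=\dist(y,\mathbb Z)$. The points $y+\frac12$, $2y$ and $2y+\frac12$ are at distances $\frac12-\delta$, $2\min(\delta,\frac12-\delta)$ and $|2\delta-\frac12|$ from $\mathbb Z$.

We add two registers $f,f'$ and a stored bit $e$, and use the following instructions. Registers that are not mentioned are copied.
\begin{center}
\begin{tabular}{ll}
\textsc{halve} & $\eta\leftarrow\eta/2$\\
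\textsc{load} & $(f,f')\leftarrow\big(\max\{-x^2,\,-x^2+2x-1\},\ -x^2+x-\tfrac14\big)$\\
\textsc{double} & $(f,f')\leftarrow\big(4\max\{f,f'\},\ 2f+2f'+\tfrac14\big)$\\
\textsc{read} & $(e,\,1-e)\leftarrow(1+4f',\ 1+4f)$\\
$\textsc{shift}_{b,b'}$ & $x\leftarrow(x-b\eta+b')/2$, \ one instruction for each $b,b'\in\{0,1\}$
\end{tabular}
\end{center}
Each instruction is a convex circuit. The run starts with $\eta=1$ and $x=f=f'=e=0$, and first executes \textsc{halve} $W$ times.

A round begins with \textsc{load}, which gives $(f,f')=(\varphi(x),\varphi(x+\frac12))$ because $0\le x\le1$. It continues with $W-1$ executions of \textsc{double}. By \eqref{eq:double}, the pair becomes $(\varphi(X/2),\varphi(X/2+\frac12))$. This equals $(0,-\frac14)$ if $X$ is even and $(-\frac14,0)$ if $X$ is odd. So \textsc{read} returns the lowest bit $b$ of $X$ and its complement, both exactly. Finally, $\textsc{shift}_{b,b'}$ removes that bit and appends the controller's bit $b'$ at the top.

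We add binary counters to the controller to schedule these instructions. It then computes a bit $e_I$ that indicates whether instruction $I$ is due. Along the run all registers lie in $[-1,1]$, so every instruction's outputs lie in $[-5,5]$. The update $\max_I\{\mathrm{output}_I+10(e_I-1)\}$ therefore selects the correct output. One further register holds $\mathrm{flag}-\frac12$. After an exponential number of iterations, and forever afterwards, its sign gives the answer.

\emph{Step 3: translation into an MDP} (cf.\ \cite{balaji}). Arrange the circuit in $D$ layers, padding with identity gates so that $D$ is a power of $j$. Identify the output layer with the input registers. Carry two extra registers with values $1$ and $-1$ through all layers. Every gate is then a maximum of linear forms in the preceding layer, with nonnegative coefficients. Let $Z\ge1$ be an integer that bounds the coefficient sum of every form.

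The states of the MDP are the gates and an absorbing state $o$. A gate has one action for each of its forms. This action moves to each gate of the preceding layer with probability equal to its coefficient divided by $Z$, and to $o$ with the remaining probability. Let $v$ be the initial register values on the register layer, and $0$ elsewhere.

By induction on the layers, $\Phi^{Dm}v$ restricted to the register layer equals $Z^{-Dm}$ times the registers after $m$ iterations. Let $s^*$ be the answer register, and choose $M$, polynomially bounded, so that $j^M/D$ is an integer exceeding the required number of iterations.
\end{proof}

\subsection{Enforcing the Horizon by Constraints}

Fix a rational $\tau\in(0,1)$ and an integer $j\ge2$. We work with the factors $\alpha=\tau^j$ and $\beta=\tau^{j+1}$.

A \emph{timer} has an entry state and a waiting state. At the entry state, the agent either quits or \emph{starts}, which moves it to the waiting state. There it either \emph{waits} or \emph{stops}. Quitting and stopping lead to a sink without rewards. The initial state of the MDP moves to the entry state of a uniformly random timer.

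Let $\theta\in\{0,1,\dots,\infty\}$ be the number of waits. Conditionally on a given timer being selected, put
\[
u=\Pr(\text{start}),\qquad x=\bE[\mathbf 1_{\rm start}\,\alpha^\theta],\qquad y=\bE[\mathbf 1_{\rm start}\,\beta^\theta].
\]
With suitably scaled rewards on the stop action, $x$ is an $\alpha$-discounted return and $y$ is a $\beta$-discounted return. Starting happens at a fixed time, so $u$ can be written as a return of either kind. Linear equations among these quantities are thus pairs of admissible constraints.

The agent can choose any $u\in[0,1]$ and any constant $\theta$, independently for each timer. H\"older's inequality for $\tau^\theta$ gives
\begin{equation}\label{eq:holder}
x^{j+1}\le u\,y^j .
\end{equation}
If $x>0$, equality forces $\theta$ to be almost surely constant given a start. We chain this inequality in two directions, in the manner of Khachiyan's repeated-squaring example in semidefinite programming (see \cite{ramana}).

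\begin{lemma}\label{lem:clock}
For every $M\ge1$ one can construct, in time polynomial in $M$, a feasible system of $O(M)$ equations on $O(M)$ timers under which timer $0$ almost surely starts and waits exactly $n=j^M$ times.
\end{lemma}

\begin{proof}
The first chain has timers $0,\dots,M$ and the equations
\begin{equation}\label{eq:chain1}
u_0=1,\qquad u_{i+1}=x_i,\quad x_{i+1}=y_i\quad(0\le i<M),\qquad y_M=\tau x_M .
\end{equation}
For the second chain, let $n_0=n$ and $n_{i+1}=\lfloor jn_i/(j+1)\rfloor$. This sequence reaches $n_I=0$ after $I=O(M)$ steps. Let $m_i=jn_i-(j+1)n_{i+1}\in\{0,\dots,j\}$. Take $I$ further timers with primed variables, write $x'_0=x_0$, and impose
\begin{equation}\label{eq:chain2}
u'_i=1\quad(1\le i\le I),\qquad x'_i=\tau^{m_i}y'_{i+1}\quad(0\le i<I),\qquad x'_I=1 .
\end{equation}
The choices $\theta_i=j^{M-i}$ and $\theta'_i=n_i$, with start probabilities as prescribed, satisfy both chains.

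Now take any solution. If $x'_{i+1}\ge\tau^{jn_{i+1}}$, then \eqref{eq:holder} gives $y'_{i+1}\ge\tau^{(j+1)n_{i+1}}$, and so $x'_i\ge\tau^{jn_i}$. Downward induction from $i=I$ yields $x_0\ge\tau^{jn}>0$.

Since $x_i>0$ implies $y_i>0$, all variables in \eqref{eq:chain1} are positive. Put $\rho_i=y_i/x_i$, so that \eqref{eq:holder} reads $x_i/u_i\le\rho_i^{\,j}$. Then $\rho_i=x_{i+1}/u_{i+1}\le\rho_{i+1}^{\,j}$ and $\rho_M=\tau$. Hence $\rho_0\le\tau^n$, and
\[
\tau^{jn}\le x_0\le\rho_0^{\,j}\le\tau^{jn}.
\]
So \eqref{eq:holder} is tight for timer $0$. Its waiting time is constant, and equals $n$ because $x_0=\alpha^n$.
\end{proof}

\subsection{The Complexity Dichotomy}

\begin{theorem}\label{th:dich}
Fix a finite set $\Gamma$ of rationals in $[0,1)$, and consider instances whose factors belong to $\Gamma$.
\begin{itemize}
\item[(a)] If $\Gamma$ has at most one nonzero element, feasibility is in \textup{P}.
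\item[(b)] Otherwise, feasibility is \textup{EXPTIME}-complete, and hence not in \textup{P}. This holds even if each return uses a single factor. Moreover, some feasible instances with $O(d)$ states have no feasible policy with a head shorter than $2^{\Omega(d)}$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Removing the zero factor leaves an ordinary constrained discounted MDP, which is a linear program of polynomial size \cite{altman}.

(b) Membership follows from Theorem~\ref{th:alg}. For hardness, choose $\gamma>\gamma'>0$ in $\Gamma$. Let $\tau=\gamma'/\gamma$, and fix $j\ge2$ with $\tau^j\le\gamma$. Diverting every transition to the sink with probability $1-\tau^j/\gamma$ has the effect of multiplying all discount factors by $\tau^j/\gamma$. This turns $\gamma,\gamma'$ into $\tau^j,\tau^{j+1}$. It therefore suffices to treat $\alpha$ and $\beta$.

Take the output of Lemma~\ref{lem:sign}, and the system of Lemma~\ref{lem:clock} for the same $M$. Replace the waiting state of timer $0$ by the MDP of Lemma~\ref{lem:sign}, entered at $s^*$. All of its actions count as waits, and each of its states, including $o$, receives a stop action. Add an $\alpha$-discounted return that pays $v(s)$ for stopping at $s$, and require it to be nonnegative.

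The proof of Lemma~\ref{lem:clock} uses only the laws of the waiting times. So the equations force a stop after exactly $n=j^M$ waits, and leave the choice among waiting actions free. The largest value of the new return is then a positive multiple of $(\Phi^nv)(s^*)$. Hence the instance is feasible exactly when the input word is in the language.

Every equation that mixes factors equates an $\alpha$-return and a $\beta$-return, both with values in $[0,1]$. For each such equation, add a fresh timer and equate both sides to its start probability, written with the matching factor. Each return then uses a single factor.

Finally, in the instance of Lemma~\ref{lem:clock}, a feasible policy waits $j^M$ times in one state and then stops in that same state. Its head must have length at least $j^M$, while $d=O(M)$.
\end{proof}

\begin{remark}
The hardness concerns exact feasibility. For fixed factors, truncation solves the problem up to an additive error $\varepsilon$ in every return in time polynomial in $L$ and $\log(1/\varepsilon)$.
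\end{remark}

Theorem~\ref{th:dich} shows that the polynomial case of Theorem~\ref{th:alg} needs a restriction on $d$. For policy synthesis it also needs a restriction on $H$.

\begin{theorem}\label{th:uncon}
With two factors given in the input and no constraints, deciding whether a given first action is optimal is \textup{EXPTIME}-complete.
\end{theorem}

\begin{proof}
For membership, use Theorem~\ref{th:alg} to compute the optimal value with and without the first action fixed.

For hardness, take the MDP of Lemma~\ref{lem:sign} with $j=2$, and give each state a stop action that leads to a sink. Add an initial state with two actions, leading to $s^*$ and to $o$. Let $n=2^M+1$ and $\gamma=1-1/(2n)$, so that $\gamma^n\ge\frac12$. Repeated squaring with rounding gives, in polynomial time, a rational $b$ with $|b-\gamma^n|\le1/(16n)$. Using the factors $\gamma$ and $\gamma^2$, let stopping in state $s$ at time $t$ contribute
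\[
\gamma^tv(s)+96n^2(2b\gamma^t-\gamma^{2t})=\gamma^tv(s)+96n^2\big(b^2-(\gamma^t-b)^2\big).
\]
There are no other rewards, and never stopping corresponds to $t=\infty$.

For $t\ne n$ we have $|\gamma^t-\gamma^n|\ge1/(4n)$, and hence $|\gamma^t-b|\ge3/(16n)$. The second term is therefore larger by at least $3$ at $t=n$ than at any other time. The first term lies in $[-1,1]$. So after either first action it is optimal to stop at time $n$. The two first actions differ in value by $\gamma^n(\Phi^{2^M}v)(s^*)$, whose sign decides the language.
\end{proof}

\section{Example}\label{sec:example}

We illustrate Lemma~\ref{lem:clock} with $\tau=\frac12$ and $j=M=2$. The factors are $\frac14$ and $\frac18$, and $n=4$. The second chain has $(n_i)=(4,2,1,0)$ and $(m_i)=(2,1,2)$. Table~\ref{tab:ex} lists the solution. The first chain forces $x_0\le2^{-8}$, and the second forces $x_0\ge2^{-8}$. Increasing $M$ by one doubles the forced waiting time, while the number of timers grows only linearly in $M$.

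\begin{table}[ht]
\centering
\caption{The solution of \eqref{eq:chain1} and \eqref{eq:chain2} for the factors $1/4$ and $1/8$.}\label{tab:ex}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c|ccc|ccc|}
\hline
 & \multicolumn{3}{c|}{First chain} & \multicolumn{3}{c|}{Second chain}\\
Timer & $0$ & $1$ & $2$ & $1'$ & $2'$ & $3'$\\
\hline
$\theta$ & $4$ & $2$ & $1$ & $2$ & $1$ & $0$\\
$u$ & $1$ & $2^{-8}$ & $2^{-12}$ & $1$ & $1$ & $1$\\
$x$ & $2^{-8}$ & $2^{-12}$ & $2^{-14}$ & $2^{-4}$ & $2^{-2}$ & $1$\\
$y$ & $2^{-12}$ & $2^{-14}$ & $2^{-15}$ & $2^{-6}$ & $2^{-3}$ & $1$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}

The split of a precommitted policy into a head and a stationary tail determines the complexity of constrained planning. Under QH discounting, one special step reduces the problem to the exponential case. With any two distinct positive factors, constraints can force a head of exponential length, and exponential length always suffices. Exact feasibility is accordingly EXPTIME-complete.

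Two finer questions are not answered here. For fixed factors, our bounds on the head are $2^{\Omega(d)}$ and $L^{O(d^3)}$, and we do not know the best exponent. Without constraints, Theorem~\ref{th:uncon} classifies the choice of an action, but for comparing the value with a threshold we prove only the upper bound.

\end{document}
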